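# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE OF STABILIZED SQP UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright proved that his stabilized SQP method converges quadratically from points near a strictly complementary primal-dual solution, assuming Lipschitz second derivatives, second-order sufficiency, and the Mangasarian-Fromovitz condition. We give a short, self-contained proof under the same hypotheses. One inequality for the step matrix yields the existence of the step, the bound on its length, and the quadratic decrease of the error. The same inequality gives Wright's roundoff estimates and his extension to equality constraints with independent gradients.

**AMS(MOS) subject classifications.** 90C55, 90C30, 65K05

## 1. Introduction.

Consider the nonlinear program

$$\min \phi(z)\qquad\text{subject to } g(z)\le 0, \tag{1}$$

with $\phi:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and Lagrangian $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$. Fix a local solution $z^*$, and let $\mathcal S$ be the set of pairs $(z^*,\lambda^*)$ such that

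$$\mathcal L_z(z^*,\lambda^*)=0,\qquad \lambda^*\ge0,\qquad (\lambda^*)^Tg(z^*)=0. \tag{2}$$

Let $\mathcal B$ and $\mathcal N$ index the active and inactive constraints at $z^*$, and put $A=Dg_{\mathcal B}(z^*)$. The rows of $A$ may be dependent. *Strict complementarity* means that $\lambda^*_{\mathcal B}>0$ at some point of $\mathcal S$. The second-order sufficient condition is

$$x^T\mathcal L_{zz}(z^*,\lambda^*)x>0\qquad\text{whenever }(z^*,\lambda^*)\in\mathcal S,\ Ax=0,\ x\ne0, \tag{3}$$

and the Mangasarian-Fromovitz constraint qualification (MFCQ) is

$$A\bar x<0\qquad\text{for some }\bar x\in\mathbb R^n. \tag{4}$$

At an iterate $w=(z,\lambda)$, the stabilized SQP method of Wright [10] forms the subproblem

$$\min_{\Delta z}\max_{\lambda^+\ge0}\ \Delta z^TD\phi+\tfrac12\Delta z^T\mathcal L_{zz}\Delta z+(\lambda^+)^T(g+Dg\,\Delta z)-\tfrac12\mu\|\lambda^+-\lambda\|^2, \tag{5}$$

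in which all functions are evaluated at $w$ and

$$\mu=\mu(w)=\big\|\big(\mathcal L_z(z,\lambda),\,g(z)_+,\,\lambda^Tg(z)\big)\big\|. \tag{6}$$

With $s=g+Dg\,\Delta z-\mu(\lambda^+-\lambda)$, the optimality conditions of (5) read

$$\mathcal L_{zz}\Delta z+D\phi+Dg^T\lambda^+=0,\qquad s\le0,\qquad\lambda^+\ge0,\qquad s^T\lambda^+=0. \tag{7}$$

The step is $d=(\Delta z,\lambda^+-\lambda)$, and the next iterate is $w^+=w+d$.

Wright's main theorem applies uniformly near the part of $\mathcal S$ on which $\lambda^*_{\mathcal B}$ is bounded away from zero. It says that (7) has exactly one solution with $\|d\|=O(\mu)$ when $\mu>0$, that this solution gives $\mu(w^+)=O(\mu^2)$, and that the iterates converge Q-quadratically to a point of $\mathcal S$ [10, Theorems 3.2 and 4.1, Corollary 4.2].

The earlier analyses known to us take an error bound from a separate result, bound the step, and then make a further estimate at the new point. Wright refers to Ralph and Wright [8] for the proof of the error bound. He bounds the step by a singular value decomposition and block elimination, and then expands each component of $\mu(w^+)$. Hager [4] uses a stability theorem for variational inclusions. Fernández and Solodov [1], Izmailov and Solodov [7], and Hang and Sarabi [6] verify the hypotheses of Fischer's iterative framework [2]. These later papers also weaken Wright's assumptions.

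Our proof starts from the fact that $\mathcal S$ coincides with an affine space $\mathcal T$ near a strictly complementary point. This reduces the error bound to one Taylor expansion. If $\bar w$ is the projection of $w$ onto $\mathcal T$, a short matrix estimate then gives

$$\operatorname{dist}(w^+,\mathcal T)+\mu\|w^+-\bar w\|=O(\mu^2). \tag{8}$$

The second term bounds the step, and the first gives the quadratic decrease.

Several ingredients have precedents. The splitting of the multipliers along $\ker A^T$ is Wright's. Hager compares the new iterate with the nearest solution in the weighted norm $\|z\|+\mu\|\lambda\|$, and comparison with the nearest solution is also familiar from Levenberg-Marquardt methods [11]. The closest precedent for our Lemma 3.2 is an estimate for the step matrix with derivatives frozen at a solution, in Uihlein and Wollner's adaptation of Hager's argument [9, proof of Lemma 3.4]. We estimate the actual step matrix directly, and we keep the whole distance to $\mathcal T$ in the unweighted term.

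Section 2 fixes notation. Section 3 proves (8) and its finite-precision counterpart, Section 4 deduces convergence, and Section 5 adds equality constraints. No result from the references is used in the proofs.

## 2. Assumptions, Preliminary Results, and Notation.

The following hypotheses are those of [10].

ASSUMPTION 1. *The functions $\phi$ and $g$ have Lipschitz second derivatives near the local solution $z^*$, and strict complementarity, (3), and (4) hold.*

Norms are Euclidean. We write vectors in three blocks, conformally with $w=(z,\lambda_{\mathcal B},\lambda_{\mathcal N})$, and define

$$F(w)=\begin{bmatrix}\mathcal L_z(z,\lambda)\\ g_{\mathcal B}(z)\\ \lambda_{\mathcal N}\end{bmatrix},\qquad\text{so that}\qquad DF(w)=\begin{bmatrix}\mathcal L_{zz}&Dg_{\mathcal B}^T&Dg_{\mathcal N}^T\\ Dg_{\mathcal B}&0&0\\ 0&0&I\end{bmatrix}.$$

Let $P$ be the coordinate projector onto the $\lambda_{\mathcal B}$ block. The linear system

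$$Md=-F(w),\qquad M=DF(w)-\mu P, \tag{9}$$

consists of the first equation of (7) together with $s_{\mathcal B}=0$ and $\lambda^+_{\mathcal N}=0$. It is the system [10, (17)] that defines Wright's step.

Next put

$$K=\{(0,y,0)\mid A^Ty=0\},\qquad \mathcal T=\{(z^*,\lambda)\mid\mathcal L_z(z^*,\lambda)=0,\ \lambda_{\mathcal N}=0\}.$$

Then $\mathcal T$ is a translate of $K$, both $F$ and $\mu$ vanish on $\mathcal T$, and $\mathcal S=\{w\in\mathcal T\mid\lambda_{\mathcal B}\ge0\}$. Let $Q$ be the orthogonal projector onto $K$, and let $\Pi=I-Q$. Thus $\operatorname{dist}(w,\mathcal T)=\|\Pi(w-\bar w)\|$ for every $\bar w\in\mathcal T$.

The compactness assertion in our first lemma is due to Gauvin [3].

LEMMA 2.1. *Under Assumption 1, $\mathcal S$ is compact, and there is a constant $\kappa$ such that*

$$\|\Pi v\|\le\kappa\|DF(\bar w)v\|\qquad\text{for all }\bar w\in\mathcal S\text{ and all }v. \tag{10}$$

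*Proof.* The set $\mathcal S$ is closed. It is bounded because its multipliers are nonnegative and satisfy $\lambda_{\mathcal B}^T(-A\bar x)=D\phi(z^*)^T\bar x$, where $-A\bar x>0$.

Clearly $K\subset\ker DF(\bar w)$. Conversely, if $DF(\bar w)(x,y_{\mathcal B},y_{\mathcal N})=0$, then $y_{\mathcal N}=0$, $Ax=0$, and $\mathcal L_{zz}(\bar w)x+A^Ty_{\mathcal B}=0$. Multiplying by $x^T$ and using (3) gives $x=0$, and then $A^Ty_{\mathcal B}=0$. So $\ker DF(\bar w)=K$. The continuous function $\|DF(\bar w)v\|$ therefore has a positive minimum over $\bar w\in\mathcal S$ and unit vectors $v\perp K$. Since $DF(\bar w)v=DF(\bar w)\Pi v$, this proves (10). ∎

Fix $\gamma\in(0,1)$, and let $\xi>0$ be the maximum of $\min_{i\in\mathcal B}\lambda_i^*$ over $\mathcal S$ (take $\xi=1$ if $\mathcal B$ is empty). Wright's neighborhoods are

$$\mathcal N^\gamma(\epsilon)=\{w\mid\operatorname{dist}(w,\mathcal S^\gamma)\le\epsilon,\ \lambda\ge0\},\qquad \mathcal S^\gamma=\{w\in\mathcal S\mid\lambda_i\ge\gamma\xi\ \text{for } i\in\mathcal B\}.$$

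We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the problem and on $\gamma$. Fix $r>0$ such that $DF$ and $\mu$ are Lipschitz on the set of points within distance $r$ of $\mathcal S$. Projection onto $\mathcal T$ maps this set into itself, because it is nonexpansive and fixes $\mathcal S$. Since $\mu$ vanishes on $\mathcal T$,

$$\mu(w)\lesssim\operatorname{dist}(w,\mathcal T)\qquad\text{whenever }\operatorname{dist}(w,\mathcal S)\le r. \tag{11}$$

Throughout, $\epsilon_0\le\min(r,\gamma\xi/2)$ is a sufficiently small positive radius, which we reduce finitely many times. The constants implied by $\lesssim$ do not grow when it is reduced. By (11), $\mu\lesssim\epsilon_0$ on $\mathcal N^\gamma(\epsilon_0)$.

## 3. Step Size Estimates.

Given $w\in\mathcal N^\gamma(\epsilon_0)$, let $\bar w$ be its projection onto $\mathcal T$, and put $e=w-\bar w$. We begin with a direct proof of the error bound [10, Lemma 3.1]. More general bounds of this kind are in [5].

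LEMMA 3.1. *Under Assumption 1, every $w\in\mathcal N^\gamma(\epsilon_0)$ satisfies $\bar w\in\mathcal S$ and*

$$\mu\lesssim\|e\|=\operatorname{dist}(w,\mathcal S)\lesssim\mu. \tag{12}$$

*Proof.* Both $w$ and $\bar w$ are within $\epsilon_0$ of $\mathcal S^\gamma$, so their $\mathcal B$-multipliers are at least $\gamma\xi/2$. Hence $\bar w\in\mathcal S$ and $\|e\|=\operatorname{dist}(w,\mathcal S)\le\epsilon_0$. The first inequality is (11).

Since $e=\Pi e$ and $F(\bar w)=0$, (10) and Taylor's theorem give

$$\|e\|\lesssim\|DF(\bar w)e\|\lesssim\|F(w)\|+\|e\|^2.$$

For small $\epsilon_0$ the last term can be absorbed on the left, so it suffices to prove $\|F(w)\|\lesssim\mu$. We have $\|\mathcal L_z\|\le\mu$ and

$$\sum_{i=1}^m\lambda_i|g_i(z)|=2\lambda^Tg(z)_+-\lambda^Tg(z)\lesssim\mu.$$

Each summand is nonnegative. The factor $\lambda_i$ is bounded away from zero for $i\in\mathcal B$, and so is $|g_i(z)|$ for $i\in\mathcal N$. Therefore $\|g_{\mathcal B}(z)\|+\|\lambda_{\mathcal N}\|\lesssim\mu$. ∎

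**3.1. Exact Arithmetic.** The remaining results all follow from the next inequality.

LEMMA 3.2. *Under Assumption 1, there is a constant $\beta$ such that for all $w\in\mathcal N^\gamma(\epsilon_0)$ and all $v$,*

$$\|\Pi v\|+\mu\|v\|\le\beta\|Mv\|. \tag{13}$$

*Proof.* By (12), $\|M-DF(\bar w)\|\lesssim\mu$. Hence (10) gives

$$\|\Pi v\|\lesssim\|Mv\|+\mu\|v\|. \tag{14}$$

Write $v=(x,y_{\mathcal B},y_{\mathcal N})$, and note that $\|x\|\le\|\Pi v\|$. The projector $Q$ sees only the middle block of a vector, and $Q(0,Ax,0)=0$ because $Ax\perp\ker A^T$. Therefore

$$QMv=Q\big(0,(Dg_{\mathcal B}(z)-A)x,0\big)-\mu QPv. \tag{15}$$

Here $QP=Q$, and $\|Dg_{\mathcal B}(z)-A\|\lesssim\mu$ by (12). It follows that

$$\mu\|v\|\le\mu\|Qv\|+\mu\|\Pi v\|\lesssim\|Mv\|+\mu\|\Pi v\|. \tag{16}$$

Substitute (16) into (14) and absorb the term $\mu\|\Pi v\|$, as we may for small $\epsilon_0$. This gives $\|\Pi v\|\lesssim\|Mv\|$, and (16) then gives $\mu\|v\|\lesssim\|Mv\|$. ∎

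If $\mu=0$, then $w\in\mathcal S$ by (12), and we take $d=0$. If $\mu>0$, then $M$ is nonsingular by (13), so (9) has a unique solution $d$. The point $w^+=w+d$ satisfies

$$M(w^+-\bar w)=Me-F(w)=\big[DF(w)e-F(w)\big]-\mu Pe.$$

Since $F(\bar w)=0$, the bracket is a Taylor remainder of norm $\lesssim\|e\|^2$. By (12), the whole right-hand side has norm $\lesssim\mu^2$. Taking $v=w^+-\bar w$ in (13), we obtain the estimate announced in (8):

$$\operatorname{dist}(w^+,\mathcal T)+\mu\|w^+-\bar w\|\lesssim\mu^2. \tag{17}$$

THEOREM 3.3. *Under Assumption 1, there are constants $C',\rho>0$ such that for every $w\in\mathcal N^\gamma(\epsilon_0)$ with $\mu>0$, the solution $d$ of (9) satisfies*

$$\|d\|\le C'\mu\le\rho.$$

*It solves (7), and no other solution of (7) has norm at most $\rho$.*

*Proof.* By (12) and (17), $\|d\|\le\|w^+-\bar w\|+\|e\|\le C'\mu$ for some constant $C'$.

Since $\lambda_i\ge\gamma\xi/2$ for $i\in\mathcal B$ and $g_{\mathcal N}(z^*)<0$, we can choose $\rho$ and $\epsilon_0$ so small that every vector $(\Delta z,\lambda^+-\lambda)$ of norm at most $\rho$ has $\lambda^+_{\mathcal B}>0$ and $s_{\mathcal N}<0$. For such vectors, the last three conditions in (7) hold exactly when $s_{\mathcal B}=0$ and $\lambda^+_{\mathcal N}=0$. Thus (7) and (9) have the same solutions in this ball. Finally, reduce $\epsilon_0$ so that $C'\mu\le\rho$. ∎

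**3.2. Finite-Precision Arithmetic.** We use the backward error model of [10, Section 3.2]. The computed step $\tilde d=(\widetilde{\Delta z},\widetilde{\Delta\lambda})$ solves a perturbation of (9),

$$(M+E)\tilde d=-F(w)+f,\qquad\|E\|\le\delta,\quad\|f\|\le\delta, \tag{18}$$

where $\delta>0$ is of the order of the unit roundoff. The last block rows of $E$ and $f$ are zero, since the value $\lambda^+_{\mathcal N}=0$ is assigned exactly.

Let $w\in\mathcal N^\gamma(\epsilon_0)$ and $\mu\ge2\beta\delta$. Then $\beta\|Ev\|\le\frac12\mu\|v\|$, so (13) holds for $M+E$ with constant $2\beta$. In particular, (18) has a unique solution. Since $(M+E)(\tilde d-d)=f-Ed$ has norm at most $(1+\rho)\delta$, we get

$$\|\Pi(\tilde d-d)\|+\mu\|\tilde d-d\|\lesssim\delta. \tag{19}$$

Thus large errors can occur only along $K$, parallel to the solution set. Theorem 3.3 and (19) give the estimates of [10, (59)]:

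$$\|\widetilde{\Delta z}\|\le\|\Pi\tilde d\|\lesssim\mu+\delta,\qquad\|\tilde d\|\lesssim\mu+\delta/\mu. \tag{20}$$

## 4. Local Convergence.

We now use the first term of (17).

THEOREM 4.1. *Under Assumption 1, there is a constant $C$ such that $\mu(w^+)\le C\mu(w)^2$ for every $w\in\mathcal N^\gamma(\epsilon_0)$.*

*Proof.* The case $\mu=0$ is trivial. Otherwise $\operatorname{dist}(w^+,\mathcal S)\le\epsilon_0+C'\mu\le r$ for small $\epsilon_0$, so (11) and (17) give $\mu(w^+)\lesssim\operatorname{dist}(w^+,\mathcal T)\lesssim\mu^2$. ∎

Convergence follows by the usual geometric summation, as in [10]. We write $w^k$ for the iterates and $\mu_k=\mu(w^k)$.

COROLLARY 4.2. *Let Assumption 1 hold, let $0<\epsilon\le\epsilon_0$, and suppose that*

$$w^0\in\mathcal N^\gamma(\epsilon/2),\qquad C'\mu_0\le\epsilon/4,\qquad C\mu_0\le1/2.$$

*Then the iterates generated by the steps of Theorem 3.3 remain in $\mathcal N^\gamma(\epsilon)$ and converge Q-quadratically to a point of $\mathcal S$.*

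*Proof.* Suppose that $w^0,\dots,w^k\in\mathcal N^\gamma(\epsilon)$. Theorem 4.1 gives successively $\mu_{j+1}\le\mu_j/2$ for $j\le k$. By Theorem 3.3, $\lambda^{k+1}\ge0$ and $\|w^{k+1}-w^0\|\le2C'\mu_0\le\epsilon/2$, so $w^{k+1}\in\mathcal N^\gamma(\epsilon)$.

By induction this holds for all $k$. The step lengths are summable, so $w^k$ tends to a limit $w^\infty$, which lies in $\mathcal S$ by (12). Using (12) again,

$$\|w^{k+1}-w^\infty\|\le2C'\mu_{k+1}\le2C'C\mu_k^2\lesssim\|w^k-w^\infty\|^2.\qquad∎$$

This completes the proof of Wright's main theorem. In finite precision, the decrease continues until $\mu$ is of the order of $\delta$.

THEOREM 4.3. *Under Assumption 1 and the model (18), there are positive constants $\tau$, $C''$, and $\epsilon_1$, independent of $\delta$, such that*

$$\mu(w+\tilde d)\le C''(\mu^2+\delta)\qquad\text{whenever }w\in\mathcal N^\gamma(\epsilon_0)\text{ and }\mu\ge\tau\delta. \tag{21}$$

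*From any $w^0\in\mathcal N^\gamma(\epsilon_1)$, the computed iterates reach a point with $\mu<\tau\delta$ without leaving $\mathcal N^\gamma(\epsilon_0)$.*

*Proof.* For large $\tau\ge2\beta$ and small $\epsilon_0$, (20) places $w+\tilde d$ within $r$ of $\mathcal S$. Then (11), (17), and (19) give

$$\mu(w+\tilde d)\lesssim\operatorname{dist}(w^+,\mathcal T)+\|\Pi(\tilde d-d)\|\lesssim\mu^2+\delta.$$

Now take $\tau\ge4C''$, and take $\epsilon_1\le\epsilon_0/2$ so small that $C''\mu_0\le1/4$. As long as $w^k\in\mathcal N^\gamma(\epsilon_0)$ and $\mu_k\ge\tau\delta$, each step at least halves $\mu_k$. By (20), the total length of these steps is at most a constant times

$$\sum_k(\mu_k+\delta/\mu_k)\le2\mu_0+2/\tau,$$

where the terms $\delta/\mu_k$ are summed backward from the last step. For small $\epsilon_1$ and large $\tau$, this length is at most $\epsilon_0/2$. Each new iterate is then within $\epsilon_0$ of $\mathcal S^\gamma$, with $\lambda_{\mathcal B}>0$ and $\lambda_{\mathcal N}=0$, and so belongs to $\mathcal N^\gamma(\epsilon_0)$. The halving therefore continues until $\mu_k<\tau\delta$. ∎

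## 5. Equality Constraints.

Add constraints $h(z)=0$ to (1), with $h$ as smooth as $g$ and with multipliers $\eta$. Following [10, Section 5], add $\eta^Th(z)$ to $\mathcal L$, append $h(z)$ to the vector in (6), and add $(\eta^+)^T(h+Dh\,\Delta z)$ to (5), where $\eta^+$ is free and is not stabilized. Condition (3) is imposed only on vectors that also satisfy $Dh(z^*)x=0$. The MFCQ requires in addition that $Dh(z^*)$ have full row rank and that $Dh(z^*)\bar x=0$.

All the results above remain true. Use $(g_{\mathcal B},h)$ as the middle block of $F$ and $(\lambda_{\mathcal B},\eta)$ as the middle block of $w$. In the definition of $K$, let $A$ be the Jacobian of $(g_{\mathcal B},h)$ at $z^*$. The projector $P$ still selects only $\lambda_{\mathcal B}$. Two points in the proofs need an additional argument.

First, the proof of Lemma 2.1 bounds $\lambda$ on $\mathcal S$ as before. The equation $\mathcal L_z=0$ and the full rank of $Dh(z^*)$ then bound $\eta$.

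Second, (15) holds with $(g_{\mathcal B},h)$ in place of $g_{\mathcal B}$, but $QP$ need not equal $Q$. However, $P$ is injective on $K$, again because $Dh(z^*)$ has full row rank. For $u\in K$ we therefore have

$$\|u\|^2\lesssim\|Pu\|^2=u^TQPu\le\|u\|\,\|QPu\|.$$

Taking $u=Qv=v-\Pi v$ gives $\|Qv\|\lesssim\|QPv\|+\|\Pi v\|$. Hence (15) still implies (16), and the rest is unchanged.

This also repairs a step in the sketch in [10, Section 5], which asserts that vectors in $\ker A^T$ have zero $\eta$-component. The example $g=(z_1,z_1+z_2)$, $h=z_2$ satisfies the MFCQ at the origin, yet $(1,-1,1)\in\ker A^T$.

## 6. Discussion.

The proof of the main theorem uses a kernel computation, compactness, two Taylor expansions of $F$, and the inequalities (14) and (16). Compared with [10], it has no matrix factorization or block inverse, no separate estimates of the blocks of the right-hand side, and no expansion at the new iterate. It also supplies the proof of the error bound, and it does not repeat the linear algebra for roundoff.

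Compared with [4, 9], it needs no stability theorem for inclusions and no second argument for the distance of $\lambda^+$ to the multiplier set. The theorems there also ask that the stabilization parameter exceed a sufficiently large multiple of $\|z-z^*\|$, which (6) need not do. Here any constant in (12) suffices, because the perturbation in (15) acts only on $x$. Compared with [1, 6, 7], no abstract framework or imported error bound is needed, and solvability requires no argument beyond (13).

The short argument depends on strict complementarity, which makes $\mathcal S$ locally affine and reduces (7) to a linear system. We do not reprove the theorems of [1, 4, 6] that dispense with this hypothesis.
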